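\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\UU}{{\mathbb U}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\id}{{\textnormal{id}}}

\title{Machines beyond finite depth: Hilbert's thirteenth problem for neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a machine is defined by an equation. If the machine has finite depth, the equation unfolds into finitely many layers. We study the converse, allowing as layers arbitrary smooth functions of $k$ variables, algebraic operations, and quadratures. For every machine built from elementary functions, we determine the least $k$ that suffices. For networks with activation $\tanh$ and arbitrary weights, it is the largest rank of a feedback block, once redundant neurons are removed. Thus a dense $\tanh$ machine is solvable in closed form if and only if it has finite depth, and a strongly connected one on $n$ neurons cannot be solved with smooth functions of $n-1$ variables. The latter statement extends to GELU and, for invertible weights, to SiLU and Mish. We obtain explicit transcendental equations, in every number of variables, for which the smooth form of Hilbert's thirteenth problem has the answer that Hilbert expected.
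\end{abstract}

\section{Introduction}

Vertechi and Bergomi~\cite{VB} describe a neural network by a single map $f$ on the space of all its activations. They call $f$ a {\em machine} if the equation $h = g + fh$ has a unique solution for every input function $g$. The forward pass is then the {\em resolvent} $R_f = (\id - f)^{-1}$. Their central notion, {\em finite depth}, guarantees that the resolvent unfolds into finitely many layers. Equilibrium models~\cite{BKK,ElG} give up this guarantee and solve the equation numerically. It is natural to ask whether finite depth is also necessary. A machine with feedback might be a feedforward network in disguise, with many more neurons and better chosen activation functions.

Some restriction on the layers is needed, since any smooth map $F$ is computed by the depth-one machine $(x, h) \mapsto (0, F(x))$. In a neural network, each nonlinearity acts on few variables. This is true even when the nonlinearities are learned, as in Kolmogorov--Arnold networks~\cite{KAN}. Our question is therefore an instance of Hilbert's thirteenth problem~\cite{Hil}: can a given equation be solved by composing functions of fewer variables? With continuous functions this is always possible~\cite{Kol}. With analytic or smooth functions, counting arguments of Hilbert and Vitushkin show that most functions are out of reach, but they do not single out an equation (see~\cite{Vit}). Ostrowski's explicit example $\sum_m x^m/m^s$ rests on the absence of any algebraic differential equation~\cite{Ost}, and Stepanova~\cite{Ste} constructed differentially algebraic examples in two variables. We know of no earlier example given by a finite system of elementary equations.

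\paragraph{Aim.} We wish to decide which machines can be replaced by machines of finite depth, with no bound on the size of the replacement and no restriction on its smooth activation functions. We measure the obstruction by the {\em arity} of a function: the least $k$ such that, near some point, it can be obtained from functions of $k$ variables and closed-form operations. Arity zero means closed form.

\paragraph{Contributions.} We prove the following results.
\begin{enumerate}
\item We give a formula for the arity of any machine defined by elementary functions. This covers gating, normalization, and softmax attention. Arbitrary functions of $k$ variables turn out to be no more useful than solutions of elementary equations with $k$ parameters (Theorem~\ref{thm:general}).
\item For $\tanh$ networks, with no genericity assumption, the arity is the largest rank of a feedback block of the reduced network. A dense $\tanh$ machine has a closed-form resolvent exactly when it has finite depth (Theorem~\ref{thm:tanh}). The reduced network, feedback included, is determined by its output (Theorem~\ref{thm:unique}).
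\item Strongly connected machines on $n$ neurons also have arity $n$ for GELU and, if the weight matrix is invertible, for SiLU, Mish, and the sine (Theorem~\ref{thm:other}).
\end{enumerate}
For example, the real root $t(x_1, \dots, x_n)$ of
\begin{equation}\label{eq:example}
t + \tanh(t + x_1) + \dots + \tanh(t + x_n) = 0
\end{equation}
cannot be written, on any open set, as a finite composition of $C^\infty$ functions of $n-1$ variables, algebraic operations, and quadratures.

\paragraph{Structure.} Section~\ref{sec:machines} contains the general theory. We define the arity in Section~\ref{sec:arity} and encode elementary machines by logarithmic relations in Section~\ref{sec:relations}. Section~\ref{sec:descent} shows that a new layer has little freedom to create such relations, and Section~\ref{sec:decomposition} derives the formula for the arity. Section~\ref{sec:architectures} treats concrete architectures.

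\section{Machines}\label{sec:machines}

We attach to a feedforward computation the field generated by the functions computed so far and by their derivatives. We then examine the layer at which the solution of the machine equation first appears. If that layer has too few arguments, there is a direction along which its output is constant and the solution is not. Translating these constants yields a continuum of solutions of one differential equation, and a transcendence theorem leaves room for only countably many. The standard facts that we use are stated in Appendix~\ref{sec:appendix}.

The study of transcendental equations in closed form goes back to Liouville, and was continued by Ritt~\cite{Ritt}, Rosenlicht~\cite{Ros69}, and Risch~\cite{Ris}. The case of arity zero belongs to this tradition. Our main tool is due to Ax~\cite{Ax} and Rosenlicht~\cite{Ros76}. The dimension count of Section~\ref{sec:relations} follows the theory of exponential fields~\cite{Kir,Zil}, and the use of Galois conjugates for linear equations is in the spirit of Singer~\cite{Sin}. The new point is that these methods can handle arbitrary functions of several variables. Comparisons of implicit and explicit networks such as~\cite{Ling,Liu} concern kernels or the regularity of the update map, whereas we consider exact representation.

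\subsection{Arity}\label{sec:arity}

Let $x = (x_1, \dots, x_d)$ be the input, and fix a base point. Let $\OO$ be the ring of complex formal power series at that point, and let $\UU$ be an algebraic closure of its fraction field. The derivations $\partial_1, \dots, \partial_d$ extend uniquely to $\UU$, and their common constants are $\CC$. We regard a smooth function as an element of $\OO$ through its Taylor series. A bar denotes algebraic closure.

A {\em closed field} is an algebraically closed subfield of $\UU$ that contains $\CC(x)$ and is stable under every $\partial_i$. The smallest one is $E_0 = \overline{\CC(x)}$. A {\em vector field over} $E$ is a derivation $\sum_i a_i \partial_i$ with $a_i \in E$.

\begin{definition}\label{def:arity}
Let $E \subseteq E'$ be closed fields.
\begin{itemize}
\item The extension is a {\em $k$-ary step} if there are $v_1, \dots, v_k \in E \cap \OO$ without constant term, and a formal power series $\phi$ in $k$ variables, such that $E'$ is the algebraic closure of the field generated over $E$ by all the $(\partial^\alpha \phi)(v)$.
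\item It is a {\em linear step} if $E' = \overline{E(t)}$, where the finite vector $t$ satisfies $\partial_i t = A_i t$ for some matrices $A_1, \dots, A_d$ over $E$.
\end{itemize}
A map $F$ is {\em $k$-solvable} at the base point if its components lie in a field reached from $E_0$ by finitely many such steps. Its {\em arity} is the least $k$ for which it is $k$-solvable at some point of its domain.
\end{definition}

Arithmetic, partial derivatives, and roots of monic polynomials do not leave a closed field. Exponentials and primitives are linear steps; a primitive of $E$ is an element $p$ with all $\partial_i p \in E$, and one takes $t = (1, p)$. These operations are thus available for every $k$, including $k = 0$.

\subsubsection*{Examples}

A {\em $k$-ary network} is a finite list of functions that starts with the input coordinates. Each further entry is an affine combination of earlier entries, or an arbitrary $C^\infty$ function of $k$ earlier entries. These are the finite-depth machines of~\cite[Section 3]{VB}, with the pointwise activation replaced by functions of $k$ variables that may differ from unit to unit. Taking Taylor series commutes with composition, so every entry is $k$-solvable.

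For $k \ge 1$ we may also allow continuous activations of one variable that are smooth off a discrete set, such as ReLU. Indeed, on a smaller open set the argument of such a unit is constant or avoids the discrete set. A map of arity greater than $k$ therefore agrees with no such network on any open set.

\begin{remark}\label{rm:finite}
Suppose that $F$ has arity greater than $k$. Fix a point and the wiring of a $k$-ary network. Then there is a finite $r$ such that no choice of weights and $C^r$ activations matches $F$ to order $r$ at that point. Indeed, matching is a countable system of polynomial equations in the weights and the Taylor coefficients of the activations. If every finite subsystem were solvable, the whole system would have a complex solution, by the Nullstellensatz for countably generated algebras over $\CC$. This would make $F$ $k$-solvable.
\end{remark}

\subsection{Relations}\label{sec:relations}

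We write the elements of $\CC \otimes_\Z E^\times$ as formal sums $\sum_l c_l \log w_l$.

\begin{definition}\label{def:relation}
A {\em relation} in a closed field $E$ is a pair $(y, \sum_l c_l \log w_l)$, with $y \in E$ and $w_l \in E^\times$, such that
\begin{equation*}
\partial_i y = \sum_l c_l \frac{\partial_i w_l}{w_l} \quad\text{ for all } i.
\end{equation*}
Relations form a complex vector space $\Pi(E)$. Every relation can be written with the $c_l$ linearly independent over $\Q$. We then call the $w_l$ its {\em arguments}.
\end{definition}

The basic example is $(y, \log e^y)$. For closed fields $E \subseteq E'$, a relation in $E'$ has an associated {\em form}
\begin{equation*}
\sum_l c_l \frac{dw_l}{w_l} - dy \in \Omega_{E'/E}
\end{equation*}
in the space of K\"ahler differentials. By Proposition~\ref{prop:axros}, relations that are linearly independent modulo $\Pi(E)$ have linearly independent forms. In particular,
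\begin{equation}\label{eq:inequality}
\dim \Pi(E') / \Pi(E) \le \td(E'/E).
\end{equation}

\begin{definition}\label{def:implicit}
An analytic map $F$ on a connected open subset of $\R^d$ or $\CC^d$ is {\em implicitly elementary} if its components are among analytic functions $\xi_1, \dots, \xi_m$ that solve $m$ equations with invertible Jacobian in $\xi$. Each equation must have the form $\xi_i = e^{\xi_j}$ or $P(x, \xi) = 0$, with $P$ a complex polynomial. A closed field $K$ is {\em tight} if
\begin{equation*}
\dim \Pi(K)/\Pi(E_0) = \td(K/E_0) < \infty.
\end{equation*}
\end{definition}

Call a function {\em elementary} if it is built from arithmetic, exponentials, logarithms, and simple roots of polynomials. If a machine $f$ and its input function $g$ are elementary, then $R_f g$ is implicitly elementary: introduce one unknown for each intermediate result. In the same way, implicitly elementary maps are stable under composition and local inversion.

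\begin{proposition}\label{prop:tight}
Let $K$ be tight and let $E$ be any closed field. Then $M = K \cap E$ is tight, and $K$ and $E$ are linearly disjoint over $M$. Moreover, the smallest closed field $K_F$ containing the components of an implicitly elementary map $F$ is tight.
\end{proposition}
\begin{proof}
We have $\Pi(M) = \Pi(K) \cap \Pi(E)$. Hence~\eqref{eq:inequality} gives
\begin{align*}
\dim \Pi(K)/\Pi(M) &\le \td(KE/E) \le \td(K/M), \\
\dim \Pi(M)/\Pi(E_0) &\le \td(M/E_0).
\end{align*}
Since $K$ is tight, the leftmost terms and the rightmost terms have the same sum. All three inequalities are therefore equalities. Thus $M$ is tight, and $K$ and $E$ are algebraically independent over $M$. As $M$ is algebraically closed, they are linearly disjoint.

Let $\xi$ be as in Definition~\ref{def:implicit}. The field $K = \overline{E_0(\xi)}$ is closed, by implicit differentiation. Apply the Jacobian of the system to the vector $d\xi$ in $\Omega_{K/E_0}$. A polynomial equation gives zero. An equation $\xi_i = e^{\xi_j}$ gives a multiple of the form of $(\xi_j, \log \xi_i)$. Since the Jacobian is invertible, these forms span $\Omega_{K/E_0}$, so $K$ is tight. Then $K_F = K \cap K_F$ is tight as well.
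\end{proof}

\subsection{Descent}\label{sec:descent}

Let $E \subseteq E'$ be a step. If it is $k$-ary, we call a vector field $\delta$ over $E$ {\em admissible} when $\delta v_1 = \dots = \delta v_k = 0$. If it is linear, we call all vector fields over $E$ admissible. In both cases, admissible vector fields form an $E$-vector space of dimension at least $d - k$. An arbitrary function $\phi$ need not have any symmetry. Symmetries appear once we retain a single admissible derivation.

\begin{proposition}\label{prop:conjugates}
Let $\delta$ be admissible, and let $\Xi \subset E'$ be finite. The $\delta$-field generated by $E$ and $\Xi$ is contained in an algebraically closed $\delta$-field $L$, with a set $G$ of automorphisms that fix $E$ and commute with $\delta$, such that
\begin{enumerate}
\item the elements $g\xi$, for $g \in G$ and $\xi \in \Xi$, lie in one field $L_0$ of finite transcendence degree over $\CC$;
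\item every element of $L \setminus E$ has uncountably many images under $G$.
\end{enumerate}
\end{proposition}
\begin{proof}
In a $k$-ary step, $\delta$ kills every $(\partial^\alpha\phi)(v)$, by the chain rule. Among these elements choose $t_1, \dots, t_s$, algebraically independent over $E$, such that $\Xi$ is algebraic over $P = E(t)$. The group $\CC^s$ acts on $P$ by translating $t$, and this action commutes with $\delta$.

In a linear step, let $P$ be a Picard--Vessiot extension of $E$ containing the given vector. Now let $t$ denote the entries of a fundamental matrix, so that $P = E(t)$, and consider the action of the Galois group.

In both cases a complex algebraic group acts on $P$, with fixed field $E$ and closed stabilizers, by affine substitutions in $t$ with complex coefficients. An element of $P \setminus E$ has infinite orbit, since $E$ is algebraically closed. A closed subgroup of infinite index has uncountable index, so the orbit is uncountable.

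Let $L = \overline P$, and let $G$ consist of all extensions of these automorphisms to $L$. They commute with $\delta$, because derivations extend uniquely to algebraic extensions. The minimal polynomials over $P$ of the elements of $\Xi$ have coefficients in $E_*(t)$, for some subfield $E_* \subseteq E$ finitely generated over $\CC$. The group preserves $E_*(t)$, so we can take $L_0 = \overline{E_*(t)}$. Finally, the minimal polynomial of an element of $L \setminus E$ has a coefficient outside $E$. The polynomial then has uncountably many images, and so does the element.
\end{proof}

The next proposition is the key to all our lower bounds.

\begin{proposition}\label{prop:descent}
Let $E \subseteq E'$ be a step, and let $\delta$ be admissible. If $w$ is an argument of a relation in $E'$, then $\delta w / w \in E$. In particular, if $y \in \OO$ and both $y$ and $e^y$ lie in $E'$, then $\delta y \in E$.
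\end{proposition}
\begin{proof}
Write the relation as $r = (y, \sum_l c_l \log w_l)$, with the $c_l$ independent over $\Q$. Apply Proposition~\ref{prop:conjugates} to $y$ and the $w_l$. Let $C$ be the field of constants of $\delta$ in $L$.

Each $gr$ is a relation for the single derivation $\delta$. Its form in $\Omega_{L/C}$ lies in the span of $dL_0$, which has finite dimension. By Proposition~\ref{prop:axros}, finitely many conjugates $g_1 r, \dots, g_s r$ span all the others over $C$, modulo relations in $C$.

The group $L^\times / C^\times$ is a vector space over $\Q$. Let $Q$ be the subspace spanned by the $g_j w_l$, which is countable. For every $g \in G$,
\begin{equation*}
\sum_l c_l \otimes g w_l = 0 \quad\text{ in }\quad C \otimes_\Q \big( (L^\times/C^\times) / Q \big).
\end{equation*}
The $c_l$ are independent over $\Q$, so the class of each $g w_l$ lies in $Q$. A logarithmic derivative depends only on this class. Therefore $g(\delta w_l / w_l)$ takes countably many values, and $\delta w_l / w_l \in E$.
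\end{proof}

\subsection{Decomposition}\label{sec:decomposition}

Proposition~\ref{prop:descent} suggests an invariant, which counts the directions in which descent fails.

\begin{definition}
Let $M \subseteq K$ be closed fields. Let $\DD(K/M)$ be the space of vector fields $\delta$ over $M$ such that $\delta w / w \in M$ for every argument $w$ of every relation in $K$. The {\em width} of $K/M$ is $d - \dim_M \DD(K/M)$.
\end{definition}

If $F$ is implicitly elementary, $K_F$ has finite transcendence degree. There is then a chain of closed fields
\begin{equation}\label{eq:chain}
E_0 = K_0 \subsetneq K_1 \subsetneq \dots \subsetneq K_r = K_F
\end{equation}
that cannot be refined. As an abstract differential field, $K_F$ does not depend on the base point, since the domain of $F$ is connected.

\begin{theorem}\label{thm:general}
Let $F$ be implicitly elementary, let $k \ge 0$, and choose any chain~\eqref{eq:chain} that cannot be refined. The following conditions are equivalent.
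\begin{enumerate}
\item $F$ is $k$-solvable at some point.
\item Every extension $K_j / K_{j-1}$ has width at most $k$.
\item On some open set, $F$ is a finite composition of elementary functions and of implicitly elementary functions of at most $k$ complex variables.
\end{enumerate}
Thus the arity of $F$ is the largest width in the chain, or zero if $r = 0$.
\end{theorem}
\begin{proof}
Condition 3 implies condition 1 by Definition~\ref{def:arity}. For the other implications, let $M \subsetneq K$ be consecutive fields of the chain. Both are tight, by Proposition~\ref{prop:tight}.

\emph{Condition 1 implies condition 2.} Take a tower of steps that reaches $F$. Adjoin $M$ to each of its fields and take algebraic closures. This gives a tower of steps that starts at $M$ and ends above $K$. Each of its fields meets $K$ in either $M$ or $K$. Hence some step $E \subseteq E'$ satisfies $K \cap E = M$ and $K \subseteq E'$.

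Let $\delta$ be admissible. Write $\delta = \sum_\beta e_\beta \delta_\beta$, where the $e_\beta$ form a basis of $E$ over $M$ and the $\delta_\beta$ are vector fields over $M$. If $w$ is an argument of a relation in $K$, Proposition~\ref{prop:descent} gives
\begin{equation*}
\sum_\beta e_\beta \frac{\delta_\beta w}{w} \in E.
\end{equation*}
By Proposition~\ref{prop:tight}, the $e_\beta$ are linearly independent over $K$. Comparing coefficients, we find $\delta_\beta w / w \in M$. So every admissible vector field is in the $E$-span of $\DD(K/M)$, and the latter has dimension at least $d - k$.

\emph{Condition 2 implies condition 3.} Finitely many elements that are algebraic over analytic functions can be represented by analytic functions near a generic point. We move the base point in this way when needed, a finite number of times in all. Elements of $K_F$ so represented are implicitly elementary. By induction along the chain, it suffices to compute generators of $K$, up to algebraic closure, from finitely many elements of $M$.

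Put $\DD = \DD(K/M)$ and $n = \td(K/M)$. By tightness there are relations
\begin{equation*}
\Big(y_i, \sum_{l=1}^q c_{il} \log w_l\Big), \quad i = 1, \dots, n,
\end{equation*}
whose forms are a basis of $\Omega_{K/M}$. Here $w_1, \dots, w_q$ list all their arguments. Then $K = \overline{M(y, w)}$, and $\delta y_i$ and $\delta w_l / w_l$ lie in $M$ for $\delta \in \DD$.

We first separate the arguments that are explicit exponentials. Let $\Lambda$ be the group of $m \in \Z^q$ such that the monomial $w^m$ is the product of an element of $M$ and an element killed by $\DD$. Since $M$ is algebraically closed, $\Z^q / \Lambda$ is torsion-free. After a monomial change of variables, $\Lambda = \Z^p \times 0$.

Consider $M$-subspaces of $K$ stable under $\DD$, viewed as modules for the action of $M$ and $\DD$. Filtering $M[y]\,w^m$ by degree in $y$ shows that its composition factors are all isomorphic to $M w^m$. An isomorphism $M w^m \to M w^{m'}$ sends $w^m$ to some $b w^{m'}$. Then $\DD$ kills $w^{m - m'}/b$, so $m - m' \in \Lambda$. The submodules belonging to different cosets of $\Lambda$ thus have no composition factor in common, and their sum is direct. This means that $w_{p+1}, \dots, w_q$ are algebraically independent over
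\begin{equation*}
H = M(y_1, \dots, y_n, w_1, \dots, w_p).
\end{equation*}
Hence $\td(H/M) = n'$, where $n' = n - (q - p)$.

The combinations of our relations that do not involve $w_{p+1}, \dots, w_q$ form a space of dimension at least $n'$. Their forms lie in $\Omega_{H/M}$, so the dimension is exactly $n'$. Change basis so that the first $n'$ relations span this space. The remaining $q - p$ relations can be solved for $\log w_{p+1}, \dots, \log w_q$, so these arguments are elementary over $H$. Moreover, $H$ is algebraic over
\begin{equation*}
H_1 = M(y_1, \dots, y_{n'}, w_1, \dots, w_p),
\end{equation*}
and the first $n'$ forms are a basis of $\Omega_{H_1/M}$. It remains to compute the generators of $H_1$.

For $l \le p$, write $w_l = b_l \gamma_l$, with $b_l \in M$ and $\DD \gamma_l = 0$. Choose analytic logarithms $a_l$ of the $b_l$, and put
\begin{equation*}
M' = M(a_1, \dots, a_p) \quad\text{ and }\quad \eta_i = y_i - \sum_{l \le p} c_{il} a_l \quad\text{ for } i \le n'.
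\end{equation*}
Then $\DD$ kills $\eta$ as well. Consequently, the ideal of polynomials over $M'$ vanishing at $(\eta, \gamma)$ is stable when $\DD$ acts on coefficients. Take its reduced Gr\"obner basis, and let $v$ list the coefficients. Applying $\delta \in \DD$ to a basis element gives a member of the ideal made of standard monomials, which must be zero. So $\DD v = 0$, and the Jacobian $Dv$ has rank at most $k$.

We claim that any vector field $\zeta$ with $\zeta v = 0$ also kills $\eta$ and $\gamma$. The forms $\sum_l c_{il}\, d\gamma_l / \gamma_l - d\eta_i$ span $\Omega_{M'(\eta, \gamma)/M'}$. Equivalently, these covectors and the gradients of the basis polynomials at $(\eta, \gamma)$ together have full rank $n' + p$. All of them annihilate $(\zeta\eta, \zeta\gamma)$: the former by the definition of a relation, and the latter because $\zeta v = 0$. This proves the claim.

Near a generic point we therefore have $(\eta, \gamma) = \Psi(v')$, where $v'$ consists of at most $k$ entries of $v$ with independent differentials. Choose an affine subspace $\Sigma$ on which $v'$ is locally invertible. Then $\Psi = (\eta, \gamma) \circ (v'|_\Sigma)^{-1}$ is implicitly elementary. The entries of $v'$ are elementary over $M$, and $y_i$ and $w_l$ are recovered from $\eta$, $\gamma$, $a$, and $b$ by arithmetic.
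\end{proof}

\subsubsection*{Examples}

Consider the solutions $y(x_1, x_2)$ of
\begin{equation*}
y + x_2 e^y = x_1 \quad\text{ and }\quad y - x_2 \sin y = x_1.
\end{equation*}
In both cases $K_F$ has transcendence degree one over $E_0$, and $\DD(K_F/E_0)$ consists of the $\delta$ with $\delta y \in E_0$. For the first equation it is spanned by $\partial_1 - x_2 \partial_2$, so the arity is one. Indeed, $x_1 - y$ is the Lambert function of $x_2 e^{x_1}$. The second is Kepler's equation. It gives
\begin{equation*}
\delta x_1 = (1 - x_2 \cos y)\, \delta y - \sin y \; \delta x_2.
\end{equation*}
As $1$, $\cos y$, and $\sin y$ are linearly independent over $E_0$, the condition $\delta y \in E_0$ forces $\delta = 0$. So Kepler's equation has arity two, and no collection of smooth special functions of one variable solves it in finite terms.

\section{Architectures}\label{sec:architectures}

We now consider the dense machines $f(y, z) = (Wz, \sigma(y))$ of~\cite[Section 3]{VB}, without the triangular constraint on $W$. The {\em graph} of $W$ has an edge from $j$ to $i$ when $W_{ij} \ne 0$, and then $j$ is a {\em parent} of $i$. A {\em feedback block} is a strongly connected component that contains an edge, possibly a loop.

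\subsubsection*{Hyperbolic tangent}

A {\em network} consists of real weights and a real analytic map $y$, on a connected open subset of $\R^d$, such that
\begin{equation}\label{eq:network}
y = Ax + b + Wz \quad\text{ and }\quad z = \tanh y.
\end{equation}
Its {\em output} is $F = A'x + b' + W'z$. If $f$ is a machine, $y$ exists on all of $\R^d$ and is unique, but our results hold for any analytic branch. The logistic sigmoid reduces to this case by an affine change of variables.

A network is {\em reduced} if no $y_i$ is constant, $y_i \ne \pm y_j$ for $i \ne j$, and every neuron has a path, possibly of length zero, to a neuron with a nonzero column in $W'$. Any network can be reduced without changing its output, by repeatedly deleting or merging neurons. The {\em rank} of a feedback block $B$ is the generic rank of the Jacobian of $y_B = (y_i)_{i \in B}$.

The following proposition extends the pole arguments used for feedforward networks~\cite{Fef,Sus,VlB} to coefficients in any closed field.

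\begin{proposition}\label{prop:poles}
Consider a network, not necessarily reduced, and a closed field $E$.
\begin{enumerate}
\item If $z_i \in E$, then $y_i \in E$. If $z_i \in E_0$, then $y_i$ is constant.
\item Let $S$ be a set of neurons with $z_i \notin E$ for $i \in S$, and $y_i \ne \pm y_j$ for distinct $i, j \in S$. If $P_i$ are polynomials over $E$ and $\sum_{i \in S} P_i(z_i) \in E$, then every $P_i$ has degree at most zero.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $n$ be the number of neurons, and put $w_i = e^{2y_i}$. Then $z_i = 1 - 2/(w_i + 1)$, so~\eqref{eq:network} gives $y_i \in E(w)$. Let $\tau = \td(E(w)/E)$, and define
\begin{align*}
\Lambda &= \{ m \in \Z^n : w^m \in E \}, \\
R &= \Big\{ c \in \CC^n : \Big(2 c \cdot y, \sum_i c_i \log w_i\Big) \in \Pi(E) \Big\}.
\end{align*}
The forms of the relations $(2y_i, \log w_i)$ lie in a subspace of $\Omega_{\UU/E}$ of dimension $\tau$. By Proposition~\ref{prop:axros}, $\dim R \ge n - \tau$. On the other hand, $R \subseteq \CC \otimes \Lambda$ and $\rank \Lambda \le n - \tau$. Hence
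\begin{equation*}
R = \CC \otimes \Lambda \quad\text{ and }\quad \rank \Lambda = n - \tau.
\end{equation*}
If $z_i \in E$, the $i$-th basis vector lies in $\Lambda$, hence in $R$, and so $y_i \in E$. Suppose in addition that $E = E_0$. This field has transcendence degree one over the constants of each $\partial_l$, so Ax's theorem gives $\partial_l y_i = 0$. This proves the first claim.

The group $\Z^n / \Lambda$ is free of rank $\tau$. Thus $E(w) = E(s_1, \dots, s_\tau)$ for algebraically independent monomials $s_l$, and $w_j \in E^\times s^{\nu_j}$ for some $\nu_j \in \Z^\tau$. For $j \in S$ we have $\nu_j \ne 0$.

Discard the neurons whose polynomial has degree at most zero, and suppose that some remain. Choose among them an $i$ with $\nu_i$ of largest norm. Write $\nu_i = a\mu$, with $\mu$ primitive and $a$ a positive integer. The series $\theta = e^{2y_i/a}$ lies in $E^\times s^\mu$, because $\theta^a = w_i$. After a monomial change of variables, we may take $\theta$ as the first variable of $E(w)$. Then $z_i$ has a pole along $\theta = e^{\mathrm{i}\pi/a}$.

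Suppose that a remaining $z_j$ has a pole there too. Then $w_j = \kappa \theta^{a'}$, where
\begin{equation*}
\kappa \in E, \quad |a'| \le a, \quad\text{ and }\quad \kappa\, e^{\mathrm{i}\pi a'/a} = -1.
\end{equation*}
So $\kappa$ is a complex number of modulus one. It is also the exponential of the real series $2y_j - 2a'y_i/a$, hence $\kappa = 1$. It follows that $a' = \pm a$ and $y_j = \pm y_i$, so $j = i$. The pole of $P_i(z_i)$ therefore survives in the sum, a contradiction.
\end{proof}

\begin{theorem}\label{thm:tanh}
The arity of the output of a reduced network is the largest rank of its feedback blocks, or zero if there is none. If $f(y, z) = (Wz, \tanh y)$ is a machine, the arity of $R_f$ is the largest number of neurons in a feedback block. It is zero if and only if $f$ has finite depth.
\end{theorem}
\begin{proof}
Let $E$ be a closed field containing some $z_i$. By the first part of Proposition~\ref{prop:poles}, $E$ contains $y_i$, and hence $\sum_l W_{il} z_l$. By the second part, it contains $z_l$ for every parent $l$ of $i$. So $E$ contains the activations of all the neurons of a feedback block, or of none. In the same way, a closed field containing the components of $F$ contains every $z_i$.

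Suppose that $F$ is $k$-solvable and that a feedback block $B$ has rank greater than $k$. Its activations are not in $E_0$. There is therefore a step $E \subseteq E'$ such that they all lie in $E'$ and none lies in $E$. The kernel of $Dy_B$ has dimension less than $d - k$. We can thus choose an admissible $\delta$ and a neuron $j \in B$ with $\delta y_j \ne 0$. Choose $i \in B$ with $W_{ij} \ne 0$, and differentiate its equation:
\begin{equation}\label{eq:key}
\delta y_i = (A\,\delta x)_i + \sum_l W_{il}\, (\delta y_l)\, (1 - z_l^2).
\end{equation}
If $l$ is $i$ or a parent of $i$, both $y_l$ and $e^{2y_l}$ lie in $E'$. By Proposition~\ref{prop:descent}, $\delta y_l \in E$. So~\eqref{eq:key} is an identity of the kind considered in Proposition~\ref{prop:poles}. The polynomial in $z_j$ has degree two, while $z_j \notin E$. This contradiction proves the lower bound.

For the upper bound, compute the strongly connected components in topological order. A neuron outside the feedback blocks requires only an exponential. For a feedback block $B$, the vector $u = y_B - W_{BB} z_B$ is affine in $x$ and in earlier activations. Let $\delta$ be a vector field with $\delta u = 0$, and let $C$ be its field of constants. Let $r$ be the dimension over $\Q$ of the span of $y_B$ modulo $C$. The field $C(y_B, e^{2y_B}) = C(e^{2y_B})$ has transcendence degree at most $r$ over $C$. Ax's theorem gives $r = 0$, that is, $\delta y_B = 0$. Hence $Du$ and $Dy_B$ have the same kernel at generic points. Near such a point, $y_B$ is a real analytic function of $\rank Dy_B$ entries of $u$.

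The resolvent $R_f(y_0, z_0)$ is the output of the network
\begin{equation*}
y = y_0 + Wz_0 + W \tanh y.
\end{equation*}
Here $y$ is a submersion and every neuron appears in the output. So the network is reduced, and each feedback block $B$ has rank $|B|$.

Finally, an acyclic graph gives finite depth by~\cite[Section 3]{VB}. Conversely, finite depth makes every derivative of $f$ nilpotent~\cite[Section 2.2]{VB}. Then $\det(I - W\Delta) = 1$ for an open set of diagonal matrices $\Delta$, so all nonempty principal minors of $W$ vanish. The vertices of a shortest cycle would give a nonzero one.
\end{proof}

Equation~\eqref{eq:example} is the case $y_i = x_i + t$ and $t = -\sum_j z_j$. There is one feedback block, of rank $n$, so $t$ has arity $n$. The resolvent of a dense machine on $n - 1$ neurons is built from smooth functions of $n - 1$ variables, whatever its smooth activation. Hence no finite cascade of such machines computes $t$.

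Sparse connections do not help. A chain of $n$ neurons has a resolvent of arity zero, and one weak connection from the last neuron to the first raises it to $n$. Likewise, a convolutional machine on $n \ge 2$ sites, in which each site reads its adjacent sites, has arity $n$.

The next result shows that the feedback blocks are themselves invariants of the output. For acyclic graphs it is due to Vla\v{c}i\'c and B\"olcskei~\cite{VlB}, following Sussmann~\cite{Sus} and Fefferman~\cite{Fef}. Albertini and Sontag~\cite{AS} identify recurrent networks from their dynamics, whereas we observe only the equilibrium.

\begin{theorem}\label{thm:unique}
Two reduced networks with the same output on an open set differ only by a permutation of the neurons and by sign changes $(y_i, z_i) \mapsto (-y_i, -z_i)$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:poles}, with $E = E_0$, to the disjoint union of the two networks. Choose one activation from each class of activations equal up to sign. Together with $1, x_1, \dots, x_d$, these functions are linearly independent. The two expansions of $F$ therefore agree, so the neurons that appear in the output are shared, with the same output weights. For a shared neuron, the two expansions of $y_i$ agree. Its bias, incoming weights, and parents are then shared as well. Every neuron is reached in this way.
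\end{proof}

\subsubsection*{Other activation functions}

When each neuron has its own input, the backward pass can replace the analysis of poles. Let $\sigma$ be real analytic. We say that $\sigma$ has {\em exponential type} if, for some $\alpha \in \CC^\times$, the function $e^{\alpha t}$ and at least one of $t$ and $\sigma(t)$ are algebraic over $\CC(\sigma', \sigma'', \dots)$.

The sine and the exponential have this property. So does $\sigma(t) = t\, s(t)$ whenever $s$ is a nonconstant rational function of $e^t$, which includes SiLU and Mish. To see this, regard $\sigma' = s + ts'$ and $\sigma'' = 2s' + ts''$ as functions of two independent variables, the factor $t$ and the argument of $s$. Their Jacobian at $t = 0$ is $s's'' \ne 0$. Hence $\CC(t, e^t)$ is algebraic over $\CC(\sigma', \sigma'')$.

GELU is the function $t\,\Phi(t)$, where $\Phi$ is the Gaussian distribution function. We write $\varphi = \Phi'$.

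\begin{theorem}\label{thm:other}
Let $W$ be an $n \times n$ matrix whose graph is a single feedback block. Let $y$ be an analytic solution of $y = x + W\sigma(y)$ on a connected open subset of $\R^n$. Suppose that $\sigma$ is GELU, or that $\sigma$ has exponential type and $W$ is invertible. Then every coordinate of $y$ has arity $n$.
\end{theorem}
\begin{proof}
Put $p_l = \sigma'(y_l)$ and $\Delta = \diag(p)$, so that $Dy = (I - W\Delta)^{-1}$. The $p_l$ are algebraically independent, since $y$ is a local diffeomorphism and $\sigma'$ is not constant. Call a closed field {\em full} if it contains $\sigma^{(m)}(y_l)$ for all $l$ and all $m \ge 1$.

We claim that a closed field containing one $y_j$ or one $p_j$ is full. The row $r = Dy_j$ solves the equation of the dual machine,
\begin{equation}\label{eq:dual}
r_l = \mathbf{1}_{l = j} + (rW)_l\, p_l.
\end{equation}
As a power series in $p$, the entry $(rW)_l$ is a sum over the walks of positive length from $l$ to $j$. A shortest such walk is determined by its set of interior vertices, so its monomial does not cancel. Hence $(rW)_l \ne 0$. If the field contains $y_j$, it contains $r$, and~\eqref{eq:dual} yields every $p_l$. If it contains $p_j$, it contains $\sigma''(y_j)\, r$. This suffices, because~\eqref{eq:dual} is homogeneous in $r$ for $l \ne j$. The field then contains $Dy$, and differentiation gives the higher derivatives of $\sigma$. This proves the claim.

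For exponential type, a full field contains every $y_l$ and $e^{\alpha y_l}$. For GELU, $\sigma''(t) = (2 - t^2)\varphi(t)$ and $\sigma'''/\sigma''$ is a nonconstant rational function. A full field then contains every $y_l$, $\varphi(y_l)$, and $\Phi(y_l)$. In either case $E_0$ is not full, by Ax's theorem.

Suppose that some coordinate of $y$ is $(n-1)$-solvable. There is a step $E \subseteq E'$ with $E'$ full and $E$ not full. Choose a nonzero admissible $\delta$ and an index $j$ with $\delta y_j \ne 0$. For exponential type, Proposition~\ref{prop:descent} gives $\delta y \in E^n$. Hence
\begin{equation*}
\Delta\, \delta y = W^{-1}(\delta y - \delta x) \in E^n.
\end{equation*}
Thus $p_j \in E$, a contradiction.

For GELU, write $\eta = y_j$, $\varphi = \varphi(\eta)$, and $\Phi = \Phi(\eta)$. Proposition~\ref{prop:descent} gives $\delta\varphi/\varphi = -\eta\,\delta\eta \in E$. After rescaling $\delta$,
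\begin{equation*}
\delta\eta = 1/\eta, \quad \delta\varphi = -\varphi, \quad\text{ and }\quad \delta\Phi = \varphi/\eta.
\end{equation*}
Apply Proposition~\ref{prop:conjugates} to these three elements, and let $C$ be the constants of $L$. For each $g \in G$, both $(g\eta)^2 - \eta^2$ and $g\varphi/\varphi$ lie in $C$. Since $\eta \notin E$, for any $N$ we can choose $g_1, \dots, g_N$ such that the $\eta_l = g_l\eta$ have distinct squares. Take $N > \td(L_0/\CC)$. The $g_l\Phi$ are then algebraically dependent, and their derivatives lie in the $\delta$-field $H = C(\varphi, \eta_1, \dots, \eta_N)$. Ostrowski's theorem gives
\begin{equation*}
\sum_l c_l\, \varphi/\eta_l = \delta h,
\end{equation*}
with $h \in H$ and $c_l \in C$, where we may assume $c_1 \ne 0$.

By Ax's theorem, $\eta^2$ and $\varphi$ are algebraically independent over $C$. The $\eta_l$ are square roots of distinct monic linear polynomials in $\eta^2$. So $H$ has an automorphism over $C(\eta^2, \varphi)$ that changes the sign of $\eta_1$ alone, and it commutes with $\delta$. Applying it and subtracting, we find $h_1 \in H$ with $\delta h_1 = \varphi/\eta_1$. For the derivation $\eta_1\delta$, which we denote by a prime, this reads
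\begin{equation*}
\eta_1' = 1, \quad \varphi' = -\eta_1\varphi, \quad\text{ and }\quad h_1' = \varphi.
\end{equation*}
As $h_1$ is algebraic over $C(\eta_1, \varphi)$, this contradicts Liouville's theorem on the Gaussian integral.
\end{proof}

\paragraph{Exceptional activations.} Some hypothesis on $\sigma$ is necessary. Algebraic activations give algebraic resolvents, which have arity zero. For softplus, the machine equation becomes
\begin{equation*}
e^{y_i} = e^{x_i} \prod_j (1 + e^{y_j})^{W_{ij}},
\end{equation*}
so the arity is zero for every rational $W$. Invertibility cannot be dropped from Theorem~\ref{thm:other} either. If $\sigma = \exp$ and all entries of $W$ equal $-1$, then $x_i - y_i$ is the Lambert function of $\sum_j e^{x_j}$.

\section{Conclusions}

Finite depth was introduced in~\cite{VB} as a sufficient condition for computing a resolvent in finitely many steps. For dense $\tanh$ machines it is also necessary for a closed form. Beyond finite depth lies a strict hierarchy: a feedback block of rank $n$ cannot be assembled from smooth functions of fewer than $n$ variables, however many are used. For general elementary machines, the same role is played by the widths of a chain of differential fields determined by the output.

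Our results concern exact representation and Taylor expansions. They give no lower bound on the size needed for uniform approximation. They also leave Hilbert's own equation of degree seven untouched, because our method treats algebraic functions as free.

Two questions remain. The order of smoothness in Remark~\ref{rm:finite} depends on the wiring, and we do not know whether~\eqref{eq:example} can be solved with $C^1$ functions of $n - 1$ variables. We also do not know whether the conclusion of Theorem~\ref{thm:other} holds, for generic weights, with every transcendental analytic activation.

\appendix

\section{Differential fields}\label{sec:appendix}

All fields have characteristic zero. For $L \subseteq L'$, the space $\Omega_{L'/L}$ of K\"ahler differentials has dimension $\td(L'/L)$ over $L'$. We use the following published results.

\paragraph{Rosenlicht's lemma~\cite{Ax,Ros76}.} Let $c_l \in L$ be linearly independent over $\Q$, let $y \in L'$, and let $w_l \in L'$ be nonzero. Then $\sum_l c_l\, dw_l/w_l = dy$ in $\Omega_{L'/L}$ if and only if $y$ and all the $w_l$ are algebraic over $L$.

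\paragraph{Ax's theorem~\cite{Ax}.} Let $\delta$ be a derivation of a field, with constants $C$, and let $r \ge 1$. Suppose that $\delta w_i / w_i = \delta y_i$ for $i = 1, \dots, r$, and that the $y_i$ are linearly independent over $\Q$ modulo $C$. Then $\td(C(y, w)/C) \ge r + 1$.

\paragraph{Ostrowski's theorem~\cite[Chapter VI]{Kolchin}.} Let $H \subseteq L$ be differential fields with the same constants $C$. If finitely many elements of $L$ have derivatives in $H$ and are algebraically dependent over $H$, then a nontrivial $C$-linear combination of them lies in $H$.

\paragraph{The Gaussian integral (Liouville, see~\cite{Ros72}).} In a differential field with algebraically closed constants $C$, let $\eta' = 1$ and $\varphi' = -\eta\varphi$, with $\varphi \ne 0$. Then no element algebraic over $C(\eta, \varphi)$ has derivative $\varphi$.

\paragraph{Picard--Vessiot theory~\cite[Chapter VI]{Kolchin},~\cite[Appendix D]{vdPS}.} Let $E$ be a partial differential field with constants $\CC$. An integrable linear system over $E$ has a fundamental matrix $Z$ in an extension with the same constants. The differential automorphisms of $P = E(Z)$ over $E$ form a complex linear algebraic group, acting by $Z \mapsto Zg$. Its fixed field is $E$, and stabilizers are closed.

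To apply this to a linear step, replace $t$ by a basis of the $E$-span of its entries. The system is then integrable. Take $Z$ in an extension of $E'$ with constants $\CC$. The vector $Z^{-1}t$ is constant, so the entries of $t$ lie in $P$.

\bigskip

We end with the form of the Ax--Rosenlicht argument used in the text. Let $L \subseteq L'$ be algebraically closed fields. Fix a set of derivations of $L'$ that preserve $L$, and suppose that their common constants $C$ lie in $L$. Define relations and their forms as in Section~\ref{sec:relations}, using these derivations and coefficients in $C$.

\begin{proposition}[Ax, Rosenlicht]\label{prop:axros}
Relations in $L'$ that are linearly independent over $C$ modulo relations in $L$ have forms that are linearly independent over $L'$ in $\Omega_{L'/L}$.
\end{proposition}
\begin{proof}
Each derivation $\delta$ in the set preserves $L$, so it acts on $\Omega_{L'/L}$ by
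\begin{equation*}
\delta(a\, db) = (\delta a)\, db + a\, d(\delta b).
\end{equation*}
It sends the form of a relation to $d\big(\sum_l c_l\, \delta w_l / w_l - \delta y\big) = 0$. Suppose that the given forms are dependent, and take a shortest dependence with one coefficient equal to $1$. Applying each $\delta$ shows that all its coefficients lie in $C$. A nontrivial $C$-linear combination of the relations therefore has form zero. Write it with coefficients independent over $\Q$. By Rosenlicht's lemma it is a relation in $L$, contrary to the hypothesis.
\end{proof}

\end{document}
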